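# Multivariable rational covariance extension with a matrix prior is PPAD-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of solving the matricial moment problem with degree constraint when the prior is matrix valued. In its covariance extension form, the task is to find the autoregressive part of a vector ARMA model from finitely many covariance lags and the spectrum of the moving-average part. A solution always exists, and for a scalar prior it is obtained by convex optimization. We prove that, when the number $m$ of channels is part of the input, finding an approximate solution is PPAD-complete, hence as hard as finding a Nash equilibrium. Hardness holds at order six, for one fixed scalar covariance sequence, priors of bounded condition number and accuracy $m^{-\delta}$ with any fixed $\delta>0$. No normalization of the autoregressive part is needed for this. Under the usual triangular normalization, hardness holds already at order one and at a sufficiently small constant accuracy.

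## 1 Introduction

Rational covariance extension asks for a spectral density of bounded degree that matches given covariance lags and has a prescribed numerator, called the prior. It is the basic example of the moment problems with degree constraint used in spectral estimation and robust control. Georgiou [11] proved existence by degree theory, for vector processes as well as scalar ones. In the scalar case the solution is unique [4] and is obtained by convex optimization [3, 12].

The convex approach carries over to vector processes as long as the prior remains scalar [2, 1]. Avventi [1] showed that the optimization can then be performed over minimum phase spectral factors without creating spurious stationary points. He also showed that the factors with a triangular leading coefficient parameterize the dual domain homeomorphically.

Ferrante, Pavon and Zorzi [10] posed the problem with a *matrix* prior in terms of such factors and proposed a fixed point iteration. Using Avventi's homeomorphism, Zhu and Baggio [16] proved existence for every bounded coercive prior and left the computation of a solution open. Well-posedness and a continuation method are available when the prior is a scalar density times a constant matrix [15]. Other criteria accommodate matrix priors or numerators within a convex problem, but they produce spectra of a different form [9, 17].

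It is natural to ask whether some efficient algorithm, convex or not, handles all matrix priors. We show that there is none, unless every problem in the class PPAD [14] can be solved in polynomial time. That class contains the computation of Nash equilibria, which is complete for it [5]. The number of channels grows in our hard instances, while the order and the conditioning stay bounded and all solutions stay away from the boundary of the minimum phase set. The obstruction is therefore different from the numerical one studied in [1]. We are not aware of an earlier complexity classification of this problem. Our reductions start from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [7].

## 2 Notation

The variable $z$ denotes the unit delay, so it corresponds to $z^{-1}$ in [1]. For a matrix function $F$ on the unit circle $\mathbb T$, $F^*$ is its pointwise conjugate transpose and $F_k$ is its coefficient of $z^k$. The truncations of its Laurent series are written $[F]_{\le k}$ and $[F]_{\ge k}$. The spectral norm of a matrix is $\|\cdot\|$, and for a function we take its maximum over $\mathbb T$. A square matrix polynomial is *minimum phase* if its determinant has no zero in $|z|\le1$.

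For $X>0$, $\operatorname{chol}X$ is the lower triangular matrix $L$ with positive diagonal such that $X=LL^*$. The numbers $L_{ii}^2$ are the *pivots* of $X$. Equivalently,

$$L_{ii}^2=\min\{x^*Xx:\ x_i=1,\ x_j=0\text{ for }j>i\}.\tag{1}$$

We write $O(t)$ for a quantity of norm at most an absolute constant times $t$. In particular, the constant does not depend on the size of the matrices.

## 3 Covariance extension with a matrix prior

An instance consists of

- rational $m\times m$ matrices $R_0,\dots,R_n$, with $R_{-k}=R_k^*$,
- a prior $\Psi(z)=\sum_{|k|\le n}\Psi_kz^k$ with rational coefficients and $\Psi_{-k}=\Psi_k^*$,
- rational numbers $K>1$ and $\epsilon>0$.

All numbers are written in binary. The prior and the block Toeplitz matrix $\Sigma=(R_{j-i})_{i,j=0}^n$ are required to satisfy

$$K^{-1}I<\Sigma<KI,\qquad K^{-1}I<\Psi(z)<KI\quad(z\in\mathbb T).\tag{2}$$

This can be checked in polynomial time, using Sturm sequences for the determinants on $\mathbb T$.

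**Problem (CE).** Find a minimum phase polynomial $a$ of degree at most $n$, with rational coefficients, such that

$$\Phi=a^{-1}\Psi a^{-*}\quad\text{satisfies}\quad\|\Phi_k-R_k\|\le\epsilon,\qquad k=0,\dots,n.$$

**Problem (CE$_+$).** Solve (CE) with $a_0$ lower triangular and with positive diagonal.

With $\epsilon=0$ and no rationality requirement, (CE$_+$) is the covariance extension case of the problem in [10, 16]. Up to the order of the channels, the two search spaces correspond to the sets $\mathcal C$ and $\mathcal C_+$ of [1]. Covariance extension is state-covariance interpolation for a bank of delays, so our lower bounds also apply to that more general problem.

### 3.1 Main results

**Theorem 3.1** *Problems (CE) and (CE$_+$) are PPAD-complete.*

Membership in PPAD is proved in the appendix. Hardness follows from the next theorem.

**Theorem 3.2** *There is an absolute constant $K$ with the following property. For every fixed $\delta>0$, (CE) is PPAD-hard on the instances with this $K$, $n=6$, $\epsilon\ge m^{-\delta}$ and*

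$$(R_0,\dots,R_6)=\left(I,\,0,\,\tfrac12I,\,0,\,\tfrac14I,\,0,\,\tfrac18I\right).\tag{3}$$

Since (CE) leaves $a_0$ free, no other choice of normalization for $a_0$ can avoid this result. For the triangular normalization more is true.

**Theorem 3.3** *There are absolute constants $K$ and $\epsilon>0$ such that (CE$_+$) is PPAD-hard on the instances with these constants, $n=1$, $R_0=I$, and $R_1$ diagonal with entries in $\{0,\frac12\}$.*

Both hardness proofs remain valid if complex rational coefficients are allowed in $a$. They have the following immediate consequence.

**Corollary 3.1** *Suppose that not every problem in PPAD is solvable in polynomial time. Then, for any function $f$, no algorithm solves (CE) in time $f(n,K)$ times a polynomial in $1/\epsilon$ and the input length. Nor does any algorithm solve (CE$_+$) in time $f(n,K,\epsilon)$ times a polynomial in the input length.*

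### 3.2 A polynomial formulation

Given a polynomial $a$ of degree at most $n$, set

$$F=\tfrac12R_0+\sum_{k=1}^nR_kz^k,\qquad b=[aF]_{\le n}.\tag{4}$$

The following form of the interpolation conditions is classical, cf. [11].

**Lemma 3.1** *Let $a$ be minimum phase. Then $\Phi_k=R_k$ for $k=0,\dots,n$ if and only if $ab^*+ba^*=\Psi$.*

**Proof.** If the identity holds, then $\Phi=a^{-1}b+(a^{-1}b)^*$, and $a^{-1}b$ agrees with $F$ up to order $n$. Conversely, write $\Phi=f+f^*$ with $f$ analytic in the disc and $[f]_{\le n}=F$. The function $af=\Psi a^{-*}-af^*$ contains no power above $z^n$. Hence $af=b$, and the identity follows. □

In particular, for a given minimum phase $a$, the lags $\Phi_0,\dots,\Phi_n$ are the unique solution of a linear system. They can therefore be computed exactly in polynomial time.

**Lemma 3.2** *Suppose that $n$ and $K$ are bounded by absolute constants and that $\epsilon$ is below a sufficiently small absolute constant. Then every solution of (CE) satisfies*

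$$a=O(1),\qquad ab^*+ba^*=\Psi+O(\epsilon),\qquad a^{-1}=O(1).$$

**Proof.** The Toeplitz matrix $(\Phi_{j-i})$ is at least $I/(2K)$, and $\Psi_0=\sum_{i,j}a_i\Phi_{j-i}a_j^*$. This bounds $a$. The second claim follows from Lemma 3.1 applied with $\Phi_k$ in place of $R_k$. Finally, for any unit row vector $x$, the second claim gives $2\|xa(z)\|\,\|xb(z)\|\ge1/(2K)$ on $\mathbb T$, and $b=O(1)$. □

Thus, in the hard instances constructed below, every solution $\Phi$ is bounded above and below by positive absolute constants. We also need two elementary facts about minimum phase polynomials.

**Lemma 3.3** *Let $u,v$ be square polynomials with $uu^*>vv^*$ on $\mathbb T$. Then $u$ is minimum phase if and only if $u-v$ is.*

**Proof.** For $0\le t\le1$, $\det(u-tv)$ has no zero on $\mathbb T$. Its number of zeros in the disc is therefore constant. □

**Lemma 3.4** *Let $\gamma,g$ be minimum phase with $(1-t)\gamma\gamma^*\le gg^*\le(1+t)\gamma\gamma^*$ on $\mathbb T$, where $t<1$. Then $h=\gamma^{-1}g$ satisfies*

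$$(1-t)I\le h_0^*h_0\le(1+t)I,\qquad\sum_{k\ge1}h_k^*h_k\le2tI.$$

**Proof.** Both $h$ and $h^{-1}$ are analytic in the disc, with $\|h\|^2\le1+t$ and $\|h^{-1}\|^2\le(1-t)^{-1}$. The maximum principle gives the first claim, and Parseval's identity then gives the second. □

## 4 Encoding a circuit

Both reductions rest on one observation. Let $\alpha,\beta,\xi$ be independent Gaussian variables with variances $1,1,d$. Once $\alpha+\beta+\xi$ has been observed, learning $\alpha$ lowers the conditional variance of $\beta$ by

$$\frac1{d+1}-\frac1{d+2}=\varphi_2(d),\qquad\text{where}\quad\varphi_\nu(d)=\frac1{d^2+3d+\nu}.$$

This quantity decays like $d^{-2}$, so on a logarithmic scale it acts as an inverter of gain two. In this section we assemble such inverters into a circuit.

### 4.1 Pure circuits

A pure circuit consists of a finite set $V$ of variables and a list of gates, with cycles allowed. A solution is an assignment $x:V\to\{0,1,\bot\}$ that satisfies each gate, in the following sense.

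- NOT, with input $p$ and output $q$: if $x_p\ne\bot$, then $x_q=1-x_p$.
- NOR, with inputs $p,q$ and output $r$: if $x_p=x_q=0$, then $x_r=1$. If $x_p=1$ or $x_q=1$, then $x_r=0$.
- PURIFY, with input $p$ and outputs $q,r$: at least one of $x_q,x_r$ differs from $\bot$. If $x_p\ne\bot$, then $x_q=x_r=x_p$.

**Theorem 4.1** ([7, Corollary 2.3]) *Solving a pure circuit is PPAD-complete, even when each variable is an output of exactly one gate and an input of exactly one gate.*

Define a SPLIT gate like PURIFY, except that $x_q=x_r=1-x_p$ when $x_p\ne\bot$. A NOT gate followed by a SPLIT gate implements PURIFY. From now on we fix a circuit as in Theorem 4.1, rewritten with the gates NOT, NOR and SPLIT.

### 4.2 A network of variances

Let $T\ge2$ be the least even integer with $2^{T-1}\ge|V|$. Label the variables with distinct binary strings of length $T-1$. The *nodes* are the pairs $(p,l)$ with $p\in V$ and $0\le l\le T$, and $l$ is called the *layer*. We also allow any number of additional *idle* nodes. Let $N$ be the total number of nodes.

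The $N\times N$ matrix $W$ has the following nonzero entries.

- $W_{(p,l),(p,l-1)}=600$ for $1\le l\le T$.
- $W_{(q,0),(p,T)}=600$ when $p$ is an input and $q$ the output of a NOT or NOR gate.
- $W_{(q,0),(p,T)}=120$ and $W_{(r,0),(p,T)}=7200$ for a SPLIT gate with input $p$ and outputs $q,r$. We call $(q,0)$ its *first output* and $(r,0)$ its *second output*.

Each row and column has at most two nonzero entries, so $W=O(1)$.

Every node $i$ receives a *color* $c_i\in\{0,1,2\}$. Layer $T$ has color 2. For $1\le l<T$, the color of $(p,l)$ is the $l$-th digit of the label of $p$. Second outputs have color 1, and all remaining nodes have color 0. We number the nodes in order of nondecreasing color.

For a vector $y\ge0$, the matrix $I+W\operatorname{diag}(y)W^*$ is diagonal except for one $2\times2$ block for each SPLIT gate. Its pivots are

$$\pi_i(y)=\begin{cases}1+\dfrac{7200^2\,y_j}{1+120^2\,y_j}&\text{if $i$ is a second output and }W_{ij}\ne0,\\[2mm]1+\sum_jW_{ij}^2y_j&\text{otherwise.}\end{cases}$$

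**Proposition 4.1** *Let $\nu\in\{2,3\}$, $d_i\ge1$ and $y_i=\varphi_\nu(d_i)$. Suppose that $|d_i-\pi_i(y)|\le1/10$ for all $i$. Set $x_p=1$ if $d_{(p,0)}\le2$, $x_p=0$ if $d_{(p,0)}\ge1000$, and $x_p=\bot$ otherwise. Then $x$ solves the circuit.*

**Proof.** Call node $i$ *low* if $d_i\le2$ and *high* if $d_i\ge1000$. Then $y_i\ge1/13$ at a low node and $y_i\le10^{-6}$ at a high node.

Consider a node whose incoming weights equal 600. If all its predecessors are high, its value is at most $1+0.72+0.1$, so it is low. If one predecessor is low, its value exceeds $600^2/13>27000$. Since $T$ is even, $x_p=1$ implies that $(p,T)$ is low, and $x_p=0$ implies $d_{(p,T)}>27000$. One more application of the same rule verifies the NOT and NOR gates.

Now take a SPLIT gate with input $p$, and let $t=120^2y_{(p,T)}$. The pivots at its outputs are $1+t$ and $1+3600t/(1+t)$. If $t\le1/2$ the first output is low, and otherwise the second is high. If $x_p=1$, then $t>1100$ and both outputs are high. If $x_p=0$, then $3600t\le(7200/27000)^2<0.08$ and both are low. □

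### 4.3 From matrices to scalars

Without a normalization, the moment problem will only yield a matrix version of these equations. For $X\ge I$, let $\operatorname{piv}X$ be the matrix that is block diagonal with respect to the colors, with blocks

$$X_{cc}-X_{c,<c}X_{<c,<c}^{-1}X_{<c,c},\qquad c=0,1,2.$$

Here $<c$ stands for the nodes of color less than $c$. Equivalently, $\operatorname{piv}X=\Theta\Theta^*$, where $\Theta$ is the block diagonal part of $\operatorname{chol}X$. Note that $\operatorname{piv}X\ge I$. For Hermitian $\Delta\ge I$, define

$$\mathcal F(\Delta)=\operatorname{piv}\big(I+W\varphi_3(\Delta)W^*\big).$$

**Lemma 4.1** *For every $\Delta\ge I$, the iterate $\mathcal F^{3T}(\Delta)$ is diagonal.*

**Proof.** Say that a set $A$ of nodes *reduces* a matrix if the coordinate projector $P_A$ commutes with it. The reducing sets of a matrix are closed under complement and intersection, and they are preserved by $\varphi_3$ and by $\operatorname{piv}$. Two rules follow.

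(a) Every color class reduces $\mathcal F(\Delta)$.

(b) If $A$ reduces $\Delta$ and $P_{A'}W=WP_A$, then $A'$ reduces $\mathcal F(\Delta)$.

We apply these rules to $\mathcal F^s(\Delta)$. Layer $T$ is a color class, so it is reducing for $s\ge1$. Rule (b) passes from each layer to the next one, cyclically. Hence every layer is reducing for $s\ge T+1$.

Let $V_l$ be the set of variables whose $l$-th digit is 1. By (a), $V_l\times\{l\}$ is reducing for $s\ge T+1$. By (b), $V_l\times\{T\}$ is then reducing for $s\ge2T$. The labels are distinct, so each single node of layer $T$ is reducing for $s\ge2T$.

Each variable feeds only one gate, so (b) passes from the input nodes of a gate to its output nodes. The two outputs of a SPLIT gate have different colors. Thus each node of layer 0 is reducing for $s\ge2T+1$, and each node of layer $l<T$ is reducing for $s\ge2T+1+l$. Idle nodes are covered by (b) with $A=\emptyset$. □

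**Proposition 4.2** *There is an absolute constant $\lambda$ such that the following holds. If $\Delta\ge I$ and $\|\mathcal F(\Delta)-\Delta\|\le\lambda^{-3T-2}$, then the numbers $d_i=\Delta_{ii}$ satisfy the hypothesis of Proposition 4.1 with $\nu=3$.*

**Proof.** We have $\varphi_3(\Delta)=(\Delta-\omega)^{-1}(\Delta-\bar\omega)^{-1}$ with $\operatorname{Re}\omega=-3/2$. By the resolvent identity, $\varphi_3$ is 1-Lipschitz on $\{\Delta\ge I\}$. The block formula shows that $\operatorname{piv}$ is Lipschitz on $\{I\le X\le I+WW^*\}$, with an absolute constant. Let $\lambda\ge100$ be an absolute integer Lipschitz constant for $\mathcal F$.

A geometric sum gives $\|\mathcal F^{3T}(\Delta)-\Delta\|\le\lambda^{-2}$. By Lemma 4.1, the diagonal part $\Delta'$ of $\Delta$ then satisfies $\|\Delta'-\Delta\|\le2\lambda^{-2}$. Therefore

$$\|\mathcal F(\Delta')-\Delta'\|\le(2\lambda+3)\lambda^{-2}<1/10.$$

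Finally $\mathcal F(\Delta')=\operatorname{diag}\pi(y)$, because first and second outputs have colors 0 and 1. □

## 5 Hardness at order one

In this section we prove Theorem 3.3. Let $m=3N$, and order the channels lexicographically as $(i,1),(i,2),(i,3)$, where $i$ runs over the nodes. Let $J_k$ be the $3N\times N$ matrix whose $i$-th column is the coordinate vector of $(i,k)$. Set

$$S=I+J_1(J_2+J_3)^*,\qquad\sigma=S(I+2zJ_1WJ_3^*),$$

and consider the instance

$$\Psi=\sigma\sigma^*,\qquad R_0=I,\qquad R_1=\tfrac12J_2J_2^*.\tag{5}$$

Since $\sigma^{-1}=(I-2zJ_1WJ_3^*)S^{-1}$, condition (2) holds with an absolute $K$. The coefficients of the prior are

$$\Psi_0=S(I+4J_1WW^*J_1^*)S^*,\qquad\Psi_1=2SJ_1WJ_3^*S^*.\tag{6}$$

### 5.1 Structure of a solution

Let $a$ solve (CE$_+$) for (5), with $\epsilon$ small. Lemma 3.1, applied to the actual lags $\Phi_0,\Phi_1$, gives $\Psi_1=(a_0\Phi_1+a_1\Phi_0)a_0^*$. Completing the square in $\Psi_0=\sum a_i\Phi_{j-i}a_j^*$ then yields

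$$a_0Da_0^*=\Psi_0-\Psi_1a_0^{-*}\Phi_0^{-1}a_0^{-1}\Psi_1^*,\qquad D=\Phi_0-\Phi_1\Phi_0^{-1}\Phi_1^*.\tag{7}$$

Define

$$H=\operatorname{chol}D,\qquad L=a_0H,\qquad P=4(I-H^*\Phi_0^{-1}H),\qquad U=L^{-1}SJ_3.$$

The matrix $L$ is lower triangular, and $P\ge0$ because $D\le\Phi_0$. Substituting (6) into (7), we obtain

$$LL^*=S\big(I+J_1(X-I)J_1^*\big)S^*,\qquad X=I+4W(I-U^*U)W^*+WU^*PUW^*.\tag{8}$$

The first identity implies $U^*U=J_3^*S^*(LL^*)^{-1}SJ_3=I$. Consequently

$$X=I+WU^*PUW^*\ge I.\tag{9}$$

Let $d_i\ge1$ be the pivots of $X$, and let $y_i=\varphi_2(d_i)$. Although $X$ need not be sparse, $U$ always is.

**Lemma 5.1** *The $i$-th column of $U$ is supported on the three channels of node $i$, and $U^*J_2J_2^*U=\operatorname{diag}(y)$.*

**Proof.** Let $M=I+J_1(\operatorname{chol}X-I)J_1^*$. By (8), $Q=L^{-1}SM$ is unitary, and $U=QJ_3$. Each of the three factors of $Q$ is block lower triangular with $3\times3$ blocks. A block triangular unitary matrix is block diagonal, which proves the first claim.

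Since $L$ is lower triangular, the $i$-th block of $Q$ is obtained by successive orthonormalization of the rows

$$(\sqrt{d_i},1,1),\qquad(0,1,0),\qquad(0,0,1).$$

The projection of $(0,0,1)$ onto the first row has squared length $1/(d_i+2)$. Its projection onto the span of the first two rows has squared length $1/(d_i+1)$. Hence the $(2,3)$ entry of the block has squared modulus $\varphi_2(d_i)$. □

### 5.2 Effect of the interpolation error

Cholesky factorization is not Lipschitz in the spectral norm uniformly in the dimension. We therefore estimate the errors column by column.

**Lemma 5.2** *For all $i$, $d_i=\pi_i(y)+O(\sqrt\epsilon)$.*

**Proof.** Let $D^\circ=I-\frac14J_2J_2^*$ and let $H^\circ$ be its diagonal square root. Since $D=D^\circ+O(\epsilon)$, the singular values of the triangular matrix $(H^\circ)^{-1}H$ are $1+O(\epsilon)$. The same holds for the norms of its rows and columns, and for its diagonal entries, which are positive eigenvalues. Hence every row and every column of $H-H^\circ$ is $O(\sqrt\epsilon)$.

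The identity

$$H^*H-D^\circ=H^*(H-H^\circ)+(H-H^\circ)^*H^\circ$$

now shows that every column of $P-J_2J_2^*$ is $O(\sqrt\epsilon)$. Let $X^\circ=I+W\operatorname{diag}(y)W^*$. By (9) and Lemma 5.1,

$$X-X^\circ=WU^*(P-J_2J_2^*)UW^*.$$

Each column of $UW^*$ has at most six nonzero entries. So every column of $X-X^\circ$ is $O(\sqrt\epsilon)$.

Let $x$ attain the minimum (1) for $X^\circ$ at index $i$. It has at most two nonzero entries, it is $O(1)$, and $(X^\circ x)_j=0$ for $j<i$. Thus $x^*Xx=\pi_i(y)+O(\sqrt\epsilon)$, and the vector $\rho$ formed by the first $i-1$ entries of $Xx$ is $O(\sqrt\epsilon)$. Minimizing (1) for $X$ gives

$$d_i=x^*Xx-\rho^*X_{<i,<i}^{-1}\rho,$$

where $X_{<i,<i}\ge I$ is the leading submatrix of order $i-1$. The claim follows. □

**Proof of Theorem 3.3.** The instance (5) is built in polynomial time. Given a solution $a$, rational arithmetic yields $D$, then $LL^*=a_0Da_0^*$, then $X$ by (8), and finally the pivots $d_i$. Choose an absolute $\epsilon$ for which the error in Lemma 5.2 is at most $1/10$. Proposition 4.1 then gives a solution of the circuit. □

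## 6 Removing the normalization

The previous argument used the order of the channels through the triangularity of $a_0$. To prove Theorem 3.2 we use the order of time instead.

Let $m=5N$, and partition all matrices into $N\times N$ blocks. Set

$$\Lambda(z)=\operatorname{diag}(z^{2c_i}),\qquad Z(z)=\operatorname{diag}(I,I,I,zI,z^2I).$$

In this section, $S$ is the identity matrix with its third block row replaced by $(0,0,I,I,I)$. Define

$$E=\begin{bmatrix}I&0&0&0&2z^3I\\zI&I&0&0&2z^4I\\0&-\Lambda W&I&0&0\\0&0&0&I&0\\0&0&0&0&I\end{bmatrix},\qquad
\sigma=EZS=\begin{bmatrix}I&0&0&0&2z^5I\\zI&I&0&0&2z^6I\\0&-\Lambda W&I&I&I\\0&0&0&zI&0\\0&0&0&0&z^2I\end{bmatrix}.$$

Take $\Psi=\sigma\sigma^*$ and the lags (3). We have $\det E=1$, and both $E$ and $E^{-1}$ are $O(1)$. The lags (3) belong to the density $\frac34|1-z^2/2|^{-2}I$, so $\frac13I\le\Sigma\le3I$. Thus (2) holds with an absolute $K$.

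Let $a$ be any solution of (CE) for this instance, with $\epsilon$ small.

### 6.1 A self-consistent factorization

**Lemma 6.1** *Let*

$$u=\big[a/(1-\tfrac12z^2)\big]_{\le6},\qquad u_-=[u]_{\le4},\qquad\gamma=\tfrac2{\sqrt3}\big(u-\tfrac14u_-\big).$$

*Then $\gamma$ is minimum phase and $\gamma^{-1}=O(1)$. If $\kappa=\kappa_0+\kappa_1z+\cdots$ is the last block column of $\gamma^{-1}\sigma$, then*

$$\gamma\gamma^*=\sigma(I+\tau\tau^*)\sigma^*+O(\epsilon),\qquad\tau=\begin{bmatrix}\kappa_0^*\\\kappa_1^*\\\Lambda W\kappa_1^*\\0\\0\end{bmatrix}.\tag{10}$$

**Proof.** For the lags (3), $F$ agrees with $\big((1-\frac12z^2)^{-1}-\frac12\big)I$ up to order 6. Hence

$$u=b+\tfrac12a,\qquad u-a=b-\tfrac12a=\tfrac12z^2u_-.$$

By Lemma 3.2,

$$\Psi':=uu^*-\tfrac14u_-u_-^*=ab^*+ba^*=\Psi+O(\epsilon)\ge I/(2K).$$

Lemma 3.3 shows first that $u$ is minimum phase, and then that $\gamma$ is.

Let $\gamma_+=[\gamma]_{\ge5}=\frac2{\sqrt3}(u-u_-)$. Expanding the products gives

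$$\gamma\gamma^*=\Psi'+\tfrac14\gamma_+\gamma_+^*.\tag{11}$$

In particular $\gamma^{-1}=O(1)$. Multiply (11) on the right by $\gamma^{-*}$. The term $\gamma_+(\gamma^{-1}\gamma_+)^*$ contains no power above $z^1$, so

$$\gamma_+=[\Psi'\gamma^{-*}]_{\ge5}=[\sigma(\gamma^{-1}\sigma)^*]_{\ge5}+O(\epsilon).$$

The function $(\gamma^{-1}\sigma)^*$ has no positive powers, and $\Lambda$ has degree at most 4. Only the blocks $2z^5I$ and $2z^6I$ of $\sigma$ can therefore contribute. The first two block rows of the truncation are $2z^5\kappa_0^*$ and $2z^5(z\kappa_0^*+\kappa_1^*)$, and the others vanish. This says that $\gamma_+=2z^5\sigma\tau+O(\epsilon)$. Substitution in (11) gives (10). □

### 6.2 An explicit spectral factor

The main term in (10) can be factored exactly, whatever the values of $\kappa_0$ and $\kappa_1$. Define

$$X=I+W\kappa_1^*(I+\kappa_0\kappa_0^*+\kappa_1\kappa_1^*)^{-1}\kappa_1W^*,\qquad\Delta=\operatorname{piv}X.\tag{12}$$

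Note that $I\le X\le I+WW^*$.

**Lemma 6.2** *There is a minimum phase $g$ with $gg^*=\sigma(I+\tau\tau^*)\sigma^*$ such that the last block column $\hat\kappa$ of $g^{-1}\sigma$ satisfies*

$$\hat\kappa_0^*\hat\kappa_1=0,\qquad\hat\kappa_1^*\hat\kappa_1=\varphi_2(\Delta).$$

**Proof.** Let $L=\operatorname{chol}(I+\tau(1)\tau(1)^*)$. Its last two block rows and columns are those of the identity. Taking the Schur complement of the first two blocks shows that $L_{33}=\operatorname{chol}X$.

With $\hat\Lambda=\operatorname{diag}(I,I,\Lambda,I,I)$ we have $\tau=\hat\Lambda\tau(1)$. Therefore

$$\ell=\hat\Lambda L\hat\Lambda^{-1}\quad\text{satisfies}\quad\ell\ell^*=I+\tau\tau^*.$$

The colors are nondecreasing, so $\ell$ is a polynomial in $z^2$. Write $\ell=\ell_0+z^2\ell'$. The $(3,3)$ block $\Theta$ of $\ell_0$ retains exactly those entries of $\operatorname{chol}X$ that join nodes of equal color. Hence $\Theta\Theta^*=\Delta$.

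Factor $S\ell_0=MQ$ with $M$ lower triangular and $Q$ unitary, and set

$$g=\sigma\ell Q^*Z^{-1}=E\big(ZMZ^{-1}+ZS\ell'Q^*\,z^2Z^{-1}\big).$$

Both $ZMZ^{-1}$ and $z^2Z^{-1}$ are polynomials, so $g$ is a polynomial. Its determinant is a nonzero constant, so it is minimum phase. Clearly $gg^*=\sigma\ell\ell^*\sigma^*$.

Since $g^{-1}\sigma=ZQ\ell^{-1}$, the column $\hat\kappa$ is the last block column of $ZQ$. Thus $\hat\kappa_0$ is supported on the first three blocks, while $\hat\kappa_1$ consists of $Q_{45}$ in the fourth block. This proves $\hat\kappa_0^*\hat\kappa_1=0$.

The first $j$ block rows of $Q$ form an orthonormal basis for the span of the first $j$ block rows of $S\ell_0$.

- For $j=3$, this span is the orthogonal sum of the coordinate blocks 1, 2 and the row space of $(0,0,\Theta,I,I)$.
- For $j=4$, it is the orthogonal sum of the coordinate blocks 1, 2, 4 and the row space of $(0,0,\Theta,0,I)$.

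The $(5,5)$ blocks of the corresponding orthogonal projectors are $(\Delta+2I)^{-1}$ and $(\Delta+I)^{-1}$. Hence

$$Q_{45}^*Q_{45}=(\Delta+I)^{-1}-(\Delta+2I)^{-1}=\varphi_2(\Delta).\qquad\square$$

### 6.3 Recovering the circuit

**Proposition 6.1** *The matrix $\Delta$ in (12) satisfies $\Delta=\mathcal F(\Delta)+O(\sqrt\epsilon)$.*

**Proof.** By Lemmas 6.1 and 6.2, Lemma 3.4 applies to $h=\gamma^{-1}g$ with $t=O(\epsilon)$. It gives $h_0=\Omega+O(\epsilon)$ for some unitary $\Omega$, and $h_1=O(\sqrt\epsilon)$. Since $\kappa=h\hat\kappa$,

$$\kappa_0=\Omega\hat\kappa_0+O(\epsilon),\qquad\kappa_1=\Omega\hat\kappa_1+O(\sqrt\epsilon).$$

The factor $\Omega$ cancels in (12). With $Y=\varphi_2(\Delta)$, Lemma 6.2 gives

$$\hat\kappa_1^*(I+\hat\kappa_0\hat\kappa_0^*+\hat\kappa_1\hat\kappa_1^*)^{-1}\hat\kappa_1=Y(I+Y)^{-1}=\varphi_3(\Delta).$$

Thus $X=I+W\varphi_3(\Delta)W^*+O(\sqrt\epsilon)$. It remains to apply the Lipschitz map $\operatorname{piv}$. □

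**Proof of Theorem 3.2.** Take $\epsilon=\epsilon_0\lambda^{-6T-4}$, where $\epsilon_0$ is a sufficiently small absolute rational constant. Since $T=O(\log|V|)$, the number $1/\epsilon$ is bounded by a polynomial in $|V|$. None of our estimates depends on the number of idle nodes. For fixed $\delta$, polynomially many of them ensure $\epsilon\ge m^{-\delta}$, and the instance is built in polynomial time.

Given a solution $a$, the matrices $\kappa_0$ and $\kappa_1$ are $\sqrt3$ times rational matrices that can be computed in polynomial time. So $\Delta$ is rational and can also be computed in polynomial time. By Proposition 6.1, it satisfies the hypothesis of Proposition 4.2. Its diagonal entries then yield a solution of the circuit through Proposition 4.1. □

## 7 Conclusions

Approximate covariance extension with a general matrix prior is PPAD-complete. Unless PPAD is tractable, the convex theory for scalar priors has no polynomial-time counterpart for matrix priors. Under the same assumption, no descent, continuation or fixed point method can have a polynomial worst-case running time, even on well conditioned instances of fixed order. This does not exclude convergence of such methods, nor good behavior on typical data.

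The constants in our reductions have not been optimized, and the number of channels grows with the circuit. The complexity for fixed $m\ge2$ and growing order is not settled here. We have also not treated the formulation in which both polynomials of the ARMA model are monic and the innovation covariance is free, as in [6].

## Appendix

### Three standard tools

**Factorization.** We use the matrix Fejér–Riesz theorem. A real Laurent polynomial of degree at most $n$ that is positive definite on $\mathbb T$ equals $ww^*$ for a real minimum phase $w$ of degree at most $n$. This $w$ is unique up to a constant orthogonal right factor.

**Ellipsoid method** [13]. Consider the positive semidefinite matrices in a rational affine space. Suppose this set lies in a ball of given radius about the origin and contains a relative ball of given radius. Then a feasible point that maximizes a linear function to within $t$ can be found in time polynomial in the length of the data and in $\log(1/t)$.

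**Approximate fixed points** [14], [8, Proposition 2.2]. Suppose each instance specifies a self-map $\mathcal G$ of a rational cube of polynomial dimension. Suppose that $\mathcal G$ is Hölder continuous of exponent $\frac12$, with a constant of polynomial bit length. Suppose also that $\mathcal G$ can be evaluated to accuracy $t$ in time polynomial in the length of the data and in $\log(1/t)$. Then finding $x$ with $|\mathcal G(x)-x|\le t$, for $t$ given in binary, is in PPAD. Approximate evaluation suffices because one can interpolate rounded values piecewise linearly on a fine grid.

### Proof of Theorem 3.1

Every solution of (CE$_+$) solves (CE). In view of Theorem 3.2, it therefore remains to show that (CE$_+$) is in PPAD. Below, all coefficients are real and $|\cdot|$ is the Euclidean norm of the coefficient array. The letter $C$ denotes a bound that is polynomial in $K,m,n$ and may change from line to line.

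*The map.* With $b$ as in (4), let $u=b+a$ and $v=b-a$. Then

$$uu^*-vv^*=2(ab^*+ba^*),\qquad|u|^2-|v|^2=2\operatorname{tr}\sum_{i,j}a_iR_{j-i}a_j^*\ge\frac2K|a|^2.$$

Moreover $|u|\le(n+2)K|a|$. Thus $a\mapsto u$ is a linear bijection, and both it and its inverse have norm at most $C$. We may regard $v$ as a linear function of $u$, and

$$|v|^2\le(1-\eta)|u|^2,\qquad\eta=\frac2{(n+2)^2K^3}.$$

Let $w$ be a minimum phase factor of $2\Psi+vv^*$. With $B=I+\frac12R_0$, define

$$\mathcal G(u)=ww_0^*\,\big(\operatorname{chol}(w_0w_0^*)\big)^{-*}\,\big(\operatorname{chol}B^2\big)^{-1}B.\tag{13}$$

This is $w$ times an orthogonal matrix, and it does not depend on the choice of $w$. Its constant coefficient has the form $a_0B$, with $a_0$ lower triangular and with positive diagonal.

Since $|\mathcal G(u)|^2\le2mK+(1-\eta)|u|^2$, the ball of radius $2mK/\eta$ is mapped into itself. Composing with the projection onto this ball gives a self-map of the circumscribed cube.

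*Continuity.* The maximum principle gives $w_0w_0^*\ge2I/K$. Hence (13) is a $C$-Lipschitz function of the polynomial $ww_0^*$. By Lemma 3.4, moving $u$ by $t$ within the ball changes $ww_0^*$ by at most $C\sqrt t$. This is the required Hölder estimate.

*Evaluation.* Maximize $\operatorname{tr}G_{00}$ over the block matrices $G=(G_{ij})_{i,j=0}^n\ge0$ that satisfy

$$\sum_{i,j}z^{i-j}G_{ij}=2\Psi+vv^*.$$

The trace of $G$ is fixed, so the feasible set has radius at most $C$. Factoring $2\Psi+vv^*-I/K$ shows that it contains a matrix $G\ge I/((n+1)K)$. The ellipsoid method therefore finds a feasible $G$ within $t$ of the optimum.

Write $G_{ij}=s_is_j^*$ and $\theta=w^{-1}\sum_is_iz^i$. Then $\theta$ is analytic, $\theta\theta^*=I$, and $G_{00}=w_0\theta_0\theta_0^*w_0^*$. The optimal value is thus $\operatorname{tr}w_0w_0^*$, and near-optimality gives

$$\sum_{k\ge1}|\theta_k|^2=\operatorname{tr}(I-\theta_0\theta_0^*)\le Kt.$$

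It follows that $\sum_kG_{k0}z^k=w\theta\theta_0^*w_0^*$ is within $C\sqrt t$ of $ww_0^*$. So (13) can be evaluated to any accuracy in polynomial time.

*Recovering a solution.* Projecting an approximate fixed point onto the ball, we obtain $u$ with $|\mathcal G(u)-u|\le t$. Take the polynomial that corresponds to $\mathcal G(u)$ under the bijection $a\mapsto u$. Round it, to within $t$, to a rational polynomial $a$, keeping $a_0$ lower triangular with positive diagonal. The associated polynomials $\tilde u,\tilde v$ are within $Ct$ of $\mathcal G(u)$ and $v$, respectively. Therefore

$$\Psi':=ab^*+ba^*=\tfrac12(\tilde u\tilde u^*-\tilde v\tilde v^*)\quad\text{satisfies}\quad\|\Psi'-\Psi\|\le Ct.$$

For $t\le1/C$ we have $\Psi'>0$. Since $\mathcal G(u)\mathcal G(u)^*\ge2I/K$, Lemma 3.3 shows first that $\tilde u$ is minimum phase, and then that $2a=\tilde u-\tilde v$ is.

By Lemma 3.1, $\Phi'=a^{-1}\Psi'a^{-*}$ has exactly the lags $R_0,\dots,R_n$. From $-Ct\Psi'\le\Psi-\Psi'\le Ct\Psi'$ we get $-Ct\Phi'\le\Phi-\Phi'\le Ct\Phi'$. The Toeplitz matrix of $\Phi$ therefore differs from $\Sigma$ by at most $CtK$ in norm. Choosing $t=\min(\epsilon,1)/C$ with $C$ large enough, $a$ solves (CE$_+$). □

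## Bibliography

[1] E. Avventi. *Spectral Moment Problems: Generalizations, Implementation and Tuning*, Paper A. PhD thesis, KTH, Stockholm, 2011.

[2] A. Blomqvist, A. Lindquist and R. Nagamune. Matrix-valued Nevanlinna–Pick interpolation with complexity constraint: an optimization approach. *IEEE Trans. Automat. Control*, 48:2172–2190, 2003.

[3] C. I. Byrnes, S. V. Gusev and A. Lindquist. A convex optimization approach to the rational covariance extension problem. *SIAM J. Control Optim.*, 37:211–229, 1998.

[4] C. I. Byrnes, A. Lindquist, S. V. Gusev and A. S. Matveev. A complete parameterization of all positive rational extensions of a covariance sequence. *IEEE Trans. Automat. Control*, 40:1841–1857, 1995.

[5] X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 56(3), 2009.

[6] Y. Cui and A. Lindquist. Multivariable analytic interpolation with complexity constraints: a modified Riccati approach. arXiv:1903.05418, 2019.

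[7] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *Proc. FOCS*, 2022. arXiv:2209.15149.

[8] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 39:2531–2597, 2010.

[9] A. Ferrante, M. Pavon and F. Ramponi. Hellinger versus Kullback–Leibler multivariable spectrum approximation. *IEEE Trans. Automat. Control*, 53:954–967, 2008.

[10] A. Ferrante, M. Pavon and M. Zorzi. Application of a global inverse function theorem of Byrnes and Lindquist to a multivariable moment problem with complexity constraint. In *Three Decades of Progress in Control Sciences*, 153–167. Springer, 2010.

[11] T. T. Georgiou. *Partial Realization of Covariance Sequences*. PhD thesis, University of Florida, 1983.

[12] T. T. Georgiou and A. Lindquist. Kullback–Leibler approximation of spectral density functions. *IEEE Trans. Inform. Theory*, 49:2910–2917, 2003.

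[13] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. System Sci.*, 48:498–532, 1994.

[15] B. Zhu. On the well-posedness of a parametric spectral estimation problem and its numerical solution. *IEEE Trans. Automat. Control*, 65:1089–1099, 2020.

[16] B. Zhu and G. Baggio. On the existence of a solution to a spectral estimation problem à la Byrnes–Georgiou–Lindquist. *IEEE Trans. Automat. Control*, 64:820–825, 2019. arXiv:1709.09012.

[17] B. Zhu and M. Zorzi. On the spectral estimation of VARMA processes. arXiv:2611.13973, 2026.
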